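# Versatile Differentially Private Kernel Learning at the Cost of a Single Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator who publishes a private model seldom knows which loss its users will care about. Lee, Ahn and Park (2024) therefore asked for one differentially private (DP) release from which kernel predictors can be obtained for losses specified later. Their excess risk bound is $O(1/\log n)$ for the Huber loss. We show that this versatility costs only logarithmic factors. For every bounded kernel and binary labels, one $(\epsilon,\delta)$-DP release of $n$ records yields predictors with excess population risk $\widetilde O(1/\sqrt{n\epsilon})$, simultaneously for all convex Lipschitz losses. This is the minimax rate for a single loss known in advance, and it does not depend on the dimension. The mechanism makes one pass over the data and runs in polynomial time. The result extends to any fixed number of labels and to parametric families of regression losses. With exponential time, it also holds for all non-convex Lipschitz losses with binary labels.

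## 1 Introduction

Differential privacy charges for every use of the data. In supervised learning, this makes the choice of objective expensive. Fitting a support vector machine, then a logistic model, then both again with other class costs or regularization draws on the budget each time. Composition degrades accuracy polynomially in the number of fits.

Lee, Ahn and Park (2024) formulated this difficulty for kernel methods as *versatile* kernel empirical risk minimization (ERM). The curator publishes once, and users bring their losses afterwards. Their mechanism computes private Nyström features and publishes many noisy copies of each featurized record. A user replaces the derivative of the loss by a polynomial and estimates that polynomial from the copies. The variance grows exponentially with the degree, so the guarantee depends on how smooth the loss is. They obtain $O(n^{-c})$, for some $c>0$, for the logistic loss and $O(1/\log n)$ for the Huber loss. The hinge loss is not covered. By comparison, one convex Lipschitz loss fixed in advance can be learned at the dimension-free rate $1/\sqrt{n\epsilon}$ (Arora et al., 2022).

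We close this gap. Our release consists of forecasts of the label given the input, and a user predicts with an approximate best response to them under the chosen loss. These responses are good for every convex loss once polynomially many kernel mean embeddings of forecast residuals are small. We make all those embeddings small, privately and at the optimal rate.

### 1.1 Related Works

**DP learning of one loss.** Chaudhuri et al. (2011) reduced private kernel ERM to linear ERM with random Fourier features. Hall et al. (2013) released functions by adding a Gaussian process. Jain and Thakurta (2014) proved dimension-free bounds for linear prediction, and Arora et al. (2022) determined the optimal rate. Bassily et al. (2022) and Lee, Park and Ahn (2025) give further guarantees for kernels. These learners all need the loss before they read the data.

**DP learning of many losses.** Ullman (2015) extended private multiplicative weights (Hardt and Rothblum, 2010) to convex minimization queries. The error is logarithmic in the number of queries, but it grows with the data universe, and the running time is exponential in the dimension. The polynomial method of Lee, Ahn and Park comes from non-interactive local privacy (Zheng et al., 2017; Wang et al., 2020), where convex linear learning has exponential lower bounds (Dagan and Feldman, 2020).

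**Omniprediction.** Serving many losses with one forecast is the idea of Gopalan et al. (2022). They derived it for convex losses from multicalibration, whose connection to privacy goes back to Hébert-Johnson et al. (2018). That route leads to polynomial rates, and our concern is the optimal one. For linear classes, Luo et al. (2025) use $\widetilde O(\alpha^{-3})$ non-private samples for error $\alpha$ in a stronger swap guarantee. Okoroafor et al. (2025) reach square-root rates using threshold tests, given a learning oracle for the class composed with the losses. Dwork et al. (2025) study non-private omniprediction with kernels.

We borrow several techniques. The two-player dynamics follow Haghtalab et al. (2023), and privately sampled tests appear in Gaboardi et al. (2014). Drawing a fresh feature at each update is due to Dai et al. (2014). The non-convex result uses the loss decomposition of Gopalan et al. (2023), chaining, and randomized levels in the style of Rhee and Glynn (2015).

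### 1.2 Main Contributions

**DP residual embeddings.** We give a one-pass mechanism that controls the population residual embeddings of any finite family of tests. Its error is that of private multiplicative weights on the label set alone. It has no dependence on the input space or the kernel (Theorems 1 and 2).

**All convex losses.** We reduce all convex Lipschitz losses to polynomially many tests, with only a constant loss in accuracy for a fixed number of labels. This gives the optimal rate in polynomial time, without a learning oracle (Theorem 3).

**Regression and non-convex losses.** The same mechanism serves any $M$ convex losses at a cost of $\sqrt{\log M}$ (Theorem 4), and all Lipschitz losses with binary labels (Theorem 5).

Table 1: Guarantees from one privacy budget with binary labels. Logarithmic factors are omitted from the polynomial rates.

| Method | Losses served | Excess risk | Polynomial time |
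|---|---|---|---|
| Arora et al. (2022) | one convex | $(n\epsilon)^{-1/2}$ | ✓ |
| The same, with composition | $M$ convex | $M^{1/4}(n\epsilon)^{-1/2}$ | ✓ |
| Ullman (2015) | $M$ convex | depends on the dimension | ✗ |
| Lee, Ahn and Park (2024) | smooth convex margin | $1/\log n$ for Huber | ✓ |
| Theorem 3 | all convex Lipschitz | $(n\epsilon)^{-1/2}$ | ✓ |
| Theorem 5 | all Lipschitz | $(n\epsilon)^{-1/2}$ | ✗ |

## 2 Preliminaries

Throughout, $n\ge2$, $0<\epsilon\le1$ and $0<\delta\le1/e$. The letter $C$ denotes an absolute constant that may change between occurrences. Running times count real arithmetic operations.

### 2.1 Differential Privacy

Two datasets are neighbors if one is obtained from the other by replacing a record.

**Definition 2.1** (Dwork et al., 2006; Bun and Steinke, 2016). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal M(D)\in A)\le e^\epsilon\,\mathbb P(\mathcal M(D')\in A)+\delta$ for all neighbors $D,D'$ and events $A$. It is $\rho$-zCDP if, for all neighbors and all $a>1$, the Rényi divergence of order $a$ between $\mathcal M(D)$ and $\mathcal M(D')$ is at most $a\rho$.

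**Proposition 1** (Bun and Steinke, 2016).

1. *An $(\epsilon,0)$-DP mechanism is $\epsilon^2/2$-zCDP.*
2. *Adding independent standard normal noise to the coordinates of a statistic with $\ell_2$ sensitivity $\Delta$ is $\Delta^2/2$-zCDP.*
3. *The zCDP parameters add under adaptive composition.*
4. *A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.*

Part 2 also holds for countably many coordinates, since Rényi divergence is additive over products.

### 2.2 Kernel, RKHS, and Random Features

Let $k$ be a measurable kernel on $\mathcal X$ with $k(x,x)\le1$. Write $\mathcal H_k$ for its reproducing kernel Hilbert space (RKHS), assumed separable, and $\phi_k$ for its feature map.

A *feature sampler* for $k$ is a random seed $\omega$ together with a map $\zeta(x,\omega)$ into $\mathbb R^m$, or into $\ell_2$ when $m=\infty$, such that
$$\|\zeta(x,\omega)\|\le1,\qquad \mathbb E_\omega\langle\zeta(x,\omega),\zeta(x',\omega)\rangle=k(x,x').$$
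For a normalized continuous translation-invariant kernel, $\zeta=(\cos\omega^\top x,\sin\omega^\top x)$ is a sampler with $m=2$ (Rahimi and Recht, 2007). Any explicit feature map, including a Nyström map, is a sampler for its own kernel.

Every kernel has a sampler with $m=\infty$, given by the coordinates of $\phi_k$. For a standard normal sequence $Z$, the function $x\mapsto\langle Z,\phi_k(x)\rangle$ is then a Gaussian process with covariance $k$. As in Hall et al. (2013), the curator can sample its values on demand in polynomial time, using only kernel evaluations. In this case the curator keeps a state and evaluates the release for users. For finite $m$, our release is a finite list that anyone can evaluate.

### 2.3 Problem Formulation

The records $(x_i,y_i)$ are independent draws from an unknown distribution $P$ on $\mathcal X\times\mathcal Y$. Unless stated otherwise, $\mathcal Y$ has $q\ge2$ elements. Privacy is required for all datasets.

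A *loss* is a function $\ell:[-1,1]\times\mathcal Y\to\mathbb R$ that is 1-Lipschitz in its first argument. We call it convex if it is convex in that argument. The excess risk of a predictor $h$ is
$$\mathcal E_\ell(h)=\mathbb E_P\,\ell(h(x),y)-\inf_{\|f\|_{\mathcal H_k}\le1}\mathbb E_P\,\ell(f(x),y).$$
The predictor need not lie in $\mathcal H_k$.

**Versatile DP kernel learning.** We seek one private release from which a predictor $h_\ell$ can be computed for each loss in a family, with $\mathbb E\sup_\ell\mathcal E_\ell(h_\ell)$ small.

The normalization loses nothing. A user with a $c$-Lipschitz loss and an RKHS radius $r$ works with $\ell(rt,y)/(cr)$ and multiplies the prediction by $r$. The excess risk is then multiplied by $cr$. Hence a release for all convex losses also lets the radius be chosen afterwards.

## 3 Proposed Methods

All proofs are in the Appendix.

### 3.1 DP Forecasts with Small Residual Embeddings

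A *forecast* maps each $x$ to a probability vector $p(x)$ on $\mathcal Y$, with entries $p(y\mid x)$. A *test* is a function $w(x,p,y)\in[-1,1]$ of an input, a probability vector and a label. Its *residual* is
$$\bar w(x,p,y)=w(x,p,y)-\sum_{y'}p(y')\,w(x,p,y')\in[-2,2].$$
Fix a kernel $\kappa$ with a feature sampler. For forecasts $p_1,\dots,p_n$, the *residual embedding* of $w$ is
$$\mu_w=\frac1n\sum_{i=1}^n\mathbb E_{(x,y)\sim P}\big[\bar w(x,p_i(x),y)\,\phi_\kappa(x)\big]\in\mathcal H_\kappa,$$
where the forecasts are held fixed in the expectation. The map $w\mapsto\mu_w$ is linear.

Algorithm 1 keeps a secret running sum $G_w$ for each test. At random times it selects a test whose sum is large, publishes a noisy sketch of that sum, and corrects the forecast. The sketch only needs to be unbiased with bounded variance at each point, so one random feature suffices. Until Section 3.4, we use only $J=1$ and $s_1=1$.

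---

**Algorithm 1** DP forecasts

**Input**: data $\{(x_i,y_i)\}_{i=1}^n$; a kernel $\kappa$ with sampler $\zeta$; privacy parameters $\epsilon,\delta$; finite sets of tests $\mathcal W_1,\dots,\mathcal W_J$, treated as disjoint; scales $s_j\in(0,1]$; and a number
$$\Lambda\ge\max\Big\{\sqrt{\log q},\ \max_j s_j^2(1+\log|\mathcal W_j|)\Big\}.$$

**Output**: a list that determines forecasts $p_1,\dots,p_n$.

1. Set
$$\epsilon_0=\frac{\epsilon}{3\sqrt{\log(1/\delta)}},\quad T=\frac{n\epsilon_0\sqrt{\log q}}{\Lambda},\quad \eta=\frac{\epsilon_0}{10\sqrt T},\quad \alpha=\sqrt{\frac{\log q}{T}}.$$
2. Draw $j_1,\dots,j_n$ independently. Each equals $j\in\{1,\dots,J\}$ with probability $Ts_j^2/(nJ)$, and equals $0$ otherwise. If $\sum_{i:j_i\ne0}s_{j_i}^{-2}>2T$, reset all $j_i$ to $0$.
3. Let $p_1(x)$ be uniform on $\mathcal Y$. For $i=1,\dots,n$, perform steps 4 to 7.
4. For every test $w$, let $G_{w,i}=\sum_{l<i}c_{w,l}\,\phi_\kappa(x_l)$ and $\psi_{w,i}=\sqrt{1+\|G_{w,i}\|^2}$.
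5. If $j_i\ne0$, draw $w_i\in\mathcal W_{j_i}$ with probability proportional to $\exp(\psi_{w,i})$. Independently draw a seed $\omega_i$, a standard normal scalar $z_i$ and a standard normal vector $Z_i$. Release $(i,j_i,w_i,\omega_i,\theta_i)$, where
$$\theta_i=\frac{e^{z_i-1/2}}{\psi_{w_i,i}}\Big(\sum_{l<i}c_{w_i,l}\,\zeta(x_l,\omega_i)+Z_i\Big).$$
6. If $j_i=0$, let $p_{i+1}=p_i$. Otherwise put $v_i(x)=\langle\theta_i,\zeta(x,\omega_i)\rangle$ and
$$p_{i+1}(y\mid x)\propto p_i(y\mid x)\exp\Big(\frac{\alpha}{s_{j_i}}\,v_i(x)\,w_i(x,p_i(x),y)\Big).$$
7. For every $j$ and $w\in\mathcal W_j$, store $c_{w,i}=(\eta/s_j)\,\bar w(x_i,p_i(x_i),y_i)$.

---

Step 2 is well defined because $T\le n$. The norms in step 4 are computed from kernel values. To evaluate the forecasts at a point, one replays step 6 along the released list, which has at most $2T$ entries.

**Theorem 1.** *Algorithm 1 is $(\epsilon,\delta)$-DP.*

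**Theorem 2.** *Let $A_j=\max_{w\in\mathcal W_j}\|\mu_w\|$ and $s_{\min}=\min_js_j$. Then*
$$\mathbb E\sum_{j=1}^Js_jA_j\le J\big(24\alpha+2e^{-Ts_{\min}^2/3}\big),\qquad \alpha=\bigg(\frac{3\Lambda\sqrt{\log q\,\log(1/\delta)}}{n\epsilon}\bigg)^{1/2}.$$
*In particular, $\mathbb EA_1\le26\alpha$ when $J=1$ and $s_1=1$.*

### 3.2 One Release for All Convex Losses

Let $N=\lceil\sqrt n\rceil$. Let $\Gamma$ be the set of vectors in $[-1,1]^{\mathcal Y}$ whose entries are multiples of $1/N$. The curator runs Algorithm 1 with $\kappa=(1+k)/2$, the sampler $(1,\zeta)/\sqrt2$, and the tests
$$w_{\gamma,y'}(p,y)=\mathbf 1\{\langle\gamma,p\rangle<0\}\,\mathbf 1\{y=y'\},\qquad\gamma\in\Gamma,\ y'\in\mathcal Y. \tag{1}$$
These tests do not refer to any loss. A user then runs Algorithm 2, in which inequalities between vectors are coordinatewise.

---

**Algorithm 2** Predictor for a convex loss

**Input**: forecasts $p_1,\dots,p_n$ and a convex loss $\ell$.

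**Output**: a predictor $h_\ell$.

1. For $a=0,\dots,N$, let $t_a=-1+2a/N$. For each $y$, take a subgradient of $\ell(\cdot,y)$ at $t_a$ lying in $[-1,1]$, and round it down to a multiple of $1/N$. This gives $g_0\le\dots\le g_N$ in $\Gamma$.
2. Choose a path $\gamma_0,\dots,\gamma_{2Nq}$ in $\Gamma$ from $(-1,\dots,-1)$ to $(1,\dots,1)$ that visits every $g_a$ and raises one coordinate by $1/N$ at each step.
3. Let $\tau_b=t_a$ for the largest $a$ with $g_a\le\gamma_b$. If there is no such $a$, let $\tau_b=-1$.
4. With $b(p)=\min\{b:\langle\gamma_b,p\rangle\ge0\}$, return $h_\ell(x)=\frac1n\sum_{i=1}^n\tau_{b(p_i(x))}$.

---

**Theorem 3** (main result). *For every kernel with $k(x,x)\le1$ and every $P$, this $(\epsilon,\delta)$-DP release satisfies*
$$\mathbb E\sup_{\ell\ \mathrm{convex}}\mathcal E_\ell(h_\ell)\le C\,q^{3/2}(\log q)^{1/4}\,\frac{(\log n)^{1/2}\,(\log(1/\delta))^{1/4}}{\sqrt{n\epsilon}}.$$
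*The release has $O(n\epsilon)$ entries and takes $O(n^2)$ kernel and feature evaluations. For fixed $q$, both algorithms run in polynomial time. For $q=2$ and a sampler of finite dimension $m$, the release takes $O(n^2(m+\log n))$ further operations.*

The proof rests on the monotonicity of the path in step 2. As a function of the forecast, the slope at the user's response is a combination of the tests (1) with total coefficient $2q$. This total does not grow as the grid is refined, and it does not depend on the smoothness of the loss.

The exponent cannot be improved, even for one loss. This is known (Arora et al., 2022), and we include a short proof.

**Proposition 2.** *Suppose $n\epsilon\ge1$ and $\delta\le\epsilon/6$. For the Kronecker delta kernel on $\mathbb N$ there is a hinge loss $\ell$ such that every $(\epsilon,\delta)$-DP learner has $\mathbb E\,\mathcal E_\ell(h)\ge1/(C\sqrt{n\epsilon})$ for some $P$.*

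*Remark 1 (empirical risk).* Lee, Ahn and Park measure empirical risk. To bound it, run the mechanism on $n$ draws with replacement from the dataset, with $\epsilon$ replaced by $\epsilon/B$, where $B=\lceil\log_2(1/\delta)\rceil$. A given record is drawn more than $B$ times with probability at most $1/(B+1)!\le\delta$. Otherwise the sensitivities in the proof of Theorem 1 grow by a factor of at most $B$. The result is $(\epsilon,2\delta)$-DP, and Theorem 3 bounds its excess empirical risk with an extra factor $\sqrt B$.

*Remark 2 (several kernels).* The proofs never compare the vectors of different tests, so each test may have its own kernel. Competing with $S$ kernels at once, such as a grid of bandwidths, only adds $\log S$ to $\Lambda$.

### 3.3 Many Labels and Regression

When $q$ is large, the tests can instead be tailored to a list of losses.

**Theorem 4.** *For any list of $M$ convex losses there is an $(\epsilon,\delta)$-DP release, computable in time polynomial in $n$, $q$ and $M$, such that*
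$$\mathbb E\max_\ell\mathcal E_\ell(h_\ell)\le C\bigg(\frac{\big(\log(2M)+\sqrt{\log q}\big)\sqrt{\log q\,\log(1/\delta)}}{n\epsilon}\bigg)^{1/2}.$$

**Corollary 1.** *Let $\mathcal Y=[-1,1]$, and consider convex losses that are also 1-Lipschitz in $y$.*

1. *A family that is Lipschitz in a fixed number of bounded parameters has a polynomial-time release with error $\widetilde O((n\epsilon)^{-1/2})$. Examples are all quantile losses, all normalized Huber losses with bounded threshold, and all insensitive losses of support vector regression.*
2. *The family of all losses $l_0(ty)$ and $l_0(t-y)$, with $l_0$ convex and 1-Lipschitz, has a release with error $\widetilde O((n\epsilon)^{-2/5})$.*

After rescaling, part 2 contains every loss allowed by Assumption 1 of Lee, Ahn and Park, with real labels and without their smoothness condition. Its running time is not polynomial.

### 3.4 Non-convex Losses

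Without convexity, the competitor $f$ enters the tests nonlinearly. We approximate it at several scales by public random projections. Fine scales have many tests but small amplitude, and Algorithm 1 consults them rarely enough to preserve the rate.

**Theorem 5.** *Let $q=2$. For every kernel with $k(x,x)\le1$ there is an $(\epsilon,\delta)$-DP release giving randomized predictors $h_\ell$ such that, for every $P$,*
$$\mathbb E\sup_\ell\mathcal E_\ell(h_\ell)\le C\,\frac{(\log n)^2(\log(1/\delta))^{1/4}}{\sqrt{n\epsilon}}.$$
*The supremum is over all 1-Lipschitz losses, and the risk averages over the predictor's randomness.*

## 4 Discussion, Limitations, and Future Work

For classification with general kernels, choosing the loss after the release has the same minimax rate as choosing it before, up to logarithms. For convex losses this rate is attainable in polynomial time, and no landmarks have to be selected.

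The guarantee differs from that of Lee, Ahn and Park in two ways. First, our predictors compete with the RKHS ball but do not belong to it, so we bound their risk and not a penalized objective. No dimension-free rate is possible for predictors confined to the ball (Bassily et al., 2014). Second, we use a trusted curator throughout the pass, whereas they need one only for the landmarks. For kernels without a finite feature sampler, our curator must also remain available to evaluate the release.

Three questions remain. The running time in Theorem 3 is exponential in $q$, and we do not know whether this is necessary. We do not know whether the exponent $2/5$ in Corollary 1 can be raised to $1/2$. Finally, our optimality statements are worst-case over kernels. For low-rank kernels a single loss has a smaller privacy cost, and we do not know whether versatility is still free there.

## 5 Appendix

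### 5.1 Proof of Theorem 1

Condition on the indices $j_i$, which are independent of the data. Fix a step $i$ with $j_i=j\ne0$, and fix all earlier outputs. These outputs determine the functions $p_1,\dots,p_i$. Hence $c_{w,l}$ depends on the dataset only through record $l$, and $|c_{w,l}|\le2\eta/s_j$ for $w\in\mathcal W_j$.

Put $\Delta=4\eta/s_j$. Replacing one record changes each of $G_{w,i}$ and $\sum_{l<i}c_{w,l}\zeta(x_l,\omega)$ by at most $\Delta$ in norm, for every $\omega$. The map $G\mapsto\sqrt{1+\|G\|^2}$ is 1-Lipschitz and at least 1. So $\psi_{w,i}$ and $\log\psi_{w,i}$ also change by at most $\Delta$.

The draw of $w_i$ is therefore $(2\Delta,0)$-DP, hence $2\Delta^2$-zCDP. Given $w_i$ and $\omega_i$, the vector $\theta_i$ is a function of
$$-\log\psi_{w_i,i}+z_i\qquad\text{and}\qquad\sum_{l<i}c_{w_i,l}\,\zeta(x_l,\omega_i)+Z_i.$$
Each of these is $\Delta^2/2$-zCDP. The step thus costs $3\Delta^2=48\eta^2/s_j^2$.

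By step 2 and composition, the total cost is at most $96\eta^2T\le\epsilon_0^2$. Finally, $\epsilon_0^2+2\epsilon_0\sqrt{\log(1/\delta)}\le\epsilon/9+2\epsilon/3\le\epsilon$. ∎

### 5.2 Proof of Theorem 2

We use Hoeffding's lemma in the form $\log\mathbb Ee^X\le\mathbb EX+a^2/2$ for $|X|\le a$.

**Lemma 1.** *For a finite family $G=(G_w)$ of Hilbert space vectors, put $\psi_w=\sqrt{1+\|G_w\|^2}$, $\Phi(G)=\log\sum_we^{\psi_w}$ and $\pi_w=e^{\psi_w-\Phi(G)}$. If $\|U_w\|\le a$ for all $w$, then*
$$\Phi(G+U)\le\Phi(G)+\sum_w\pi_w\frac{\langle G_w,U_w\rangle}{\psi_w}+a^2.$$

*Proof.* Concavity of the square root and $\psi_w\ge1$ give
$$\sqrt{1+\|G_w+U_w\|^2}\le\psi_w+\frac{\langle G_w,U_w\rangle}{\psi_w}+\frac{a^2}2.$$
The middle term has absolute value at most $a$. Apply Hoeffding's lemma under $\pi$. ∎

We first analyze the algorithm without the reset in step 2, so $j_i$ may be drawn at step $i$. Let $\mathcal F_i$ be generated by the records and random choices of the steps before $i$. Then $p_i$ and $G_{w,i}$ are $\mathcal F_i$-measurable, and record $i$ is independent of $\mathcal F_i$. Define
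$$r_{w,i}=\bar w(x_i,p_i(x_i),y_i)\,\phi_\kappa(x_i),\qquad R_{w,i}=\mathbb E[r_{w,i}\mid\mathcal F_i].$$
Both vectors have norm at most 2, and $n\mu_w=\sum_iR_{w,i}$. Let $\pi_{w,i}\propto\exp(\psi_{w,i})$, normalized within each $\mathcal W_j$, and set
$$W_{j,i}=\sum_{w\in\mathcal W_j}\pi_{w,i}\frac{\langle G_{w,i},R_{w,i}\rangle}{\psi_{w,i}}.$$

**The tests.** Fix $j$, and write $\eta_j=\eta/s_j$ and $\Lambda_j=1+\log|\mathcal W_j|$. On $\mathcal W_j$ we have $\Phi(0)=\Lambda_j$ and $\Phi(G)\ge\max_w\|G_w\|$. Apply Lemma 1 to the increments $\eta_jr_{w,i}$ with $a=2\eta_j$, sum over $i$, and take expectations:
$$\eta_j\,\mathbb E\max_w\Big\|\sum_ir_{w,i}\Big\|\le\Lambda_j+4n\eta_j^2+\eta_j\sum_i\mathbb EW_{j,i}.$$
Apply it again to the partial sums of $\eta_j(R_{w,i}-r_{w,i})$, with $a=4\eta_j$. The linear terms now have mean zero, so
$$\eta_j\,\mathbb E\max_w\Big\|\sum_i(R_{w,i}-r_{w,i})\Big\|\le\Lambda_j+16n\eta_j^2.$$
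Add the two bounds, multiply by $s_j/(n\eta_j)$, and use $s_j^2\Lambda_j\le\Lambda$:
$$s_j\,\mathbb EA_j\le\frac{2\Lambda}{n\eta}+20\eta+\frac{s_j}{n}\sum_i\mathbb EW_{j,i}. \tag{2}$$

**The sketch.** Condition on $\mathcal F_i$, on $j_i\ne0$ and on $w_i=w$. Let $V=\sum_{l<i}c_{w,l}\zeta(x_l,\omega_i)$. By the definition of a sampler,
$$\mathbb E\langle V,\zeta(x,\omega_i)\rangle=\langle G_{w,i},\phi_\kappa(x)\rangle,\qquad\mathbb E\|V\|^2=\|G_{w,i}\|^2.$$
The independent factor $e^{z_i-1/2}$ has mean 1 and second moment $e$. Therefore, for each $x$,
$$\mathbb E\,v_i(x)=\frac{\langle G_{w,i},\phi_\kappa(x)\rangle}{\psi_{w,i}},\qquad\mathbb E\,v_i(x)^2\le e\,\frac{\|G_{w,i}\|^2+1}{\psi_{w,i}^2}=e. \tag{3}$$

**The forecasts.** Let $(x,y)\sim P$ be independent of everything else. If $j_i\ne0$, put $u_i=v_i(x)/s_{j_i}$ and $X_i=u_i\,\bar w_i(x,p_i(x),y)$. Otherwise put $u_i=X_i=0$. Hoeffding's lemma, applied to the normalizing constant in step 6, gives
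$$\log p_{i+1}(y\mid x)-\log p_i(y\mid x)\ge\alpha X_i-\alpha^2u_i^2/2.$$
The left sides sum to at most $\log q$. By (3) and the law of $j_i$,
$$\mathbb EX_i=\frac{T}{nJ}\sum_js_j\,\mathbb EW_{j,i},\qquad\mathbb Eu_i^2\le\frac{eT}{n}.$$
Since $\log q=\alpha^2T$, it follows that
$$\frac1n\sum_{i,j}s_j\,\mathbb EW_{j,i}\le J\Big(\frac{\log q}{\alpha T}+\frac{e\alpha}{2}\Big)\le3J\alpha. \tag{4}$$

The parameter choices give $2\Lambda/(n\eta)=20\alpha$ and $20\eta=2\epsilon_0/\sqrt T\le\alpha$. Summing (2) over $j$ and using (4) yields $\mathbb E\sum_js_jA_j\le24J\alpha$.

**The reset.** The variables $s_{\min}^2/s_{j_i}^2$, taken as zero when $j_i=0$, are independent and lie in $[0,1]$. Their sum has mean $Ts_{\min}^2$. By the Chernoff bound, the reset has probability at most $e^{-Ts_{\min}^2/3}$. Since $A_j\le2$, it adds at most $2Je^{-Ts_{\min}^2/3}$.

For the last assertion, $\sqrt T\,e^{-T/3}\le3/4\le\sqrt{\log q}$ for all $T>0$, so $e^{-T/3}\le\alpha$. ∎

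### 5.3 Proofs of Theorems 3 and 4 and Corollary 1

For a convex loss $\ell$, use the objects in Algorithm 2 to define two tests:
$$u_\ell(p,y)=\gamma_{b(p)}(y),\qquad u'_\ell(p,y)=\tau_{b(p)}\,\gamma_{b(p)}(y).$$

**Lemma 2.** *With $\kappa=(1+k)/2$, any forecasts satisfy*
$$\mathcal E_\ell(h_\ell)\le\sqrt2\,\big(\|\mu_{u_\ell}\|+\|\mu_{u'_\ell}\|\big)+8/N.$$

*Proof.* We first show that for all $b$, $y$ and $t\in[-1,1]$,
$$\ell(\tau_b,y)-\ell(t,y)\le\gamma_b(y)(\tau_b-t)+6/N. \tag{5}$$
The subgradient inequality and the rounding give
$$\ell(t_a,y)-\ell(t,y)\le g_a(y)(t_a-t)+2/N.$$
The path is totally ordered and contains every $g_a$, so one of three cases holds.

- We have $\gamma_b\le g_0$ and $\tau_b=-1$. Then (5) follows because $\tau_b-t\le0$.
- We have $\gamma_b\ge g_N$ and $\tau_b=1$. Then (5) follows because $\tau_b-t\ge0$.
- We have $g_a\le\gamma_b\le g_{a+1}$ and $\tau_b=t_a$. Replacing $t_{a+1}$ by $t_a$ in the inequality for $a+1$ changes each side by at most $2/N$. So (5) holds with either $g_a(y)$ or $g_{a+1}(y)$ as the slope, and hence with every slope between them.

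Next, $b(p)\ge1$ because $\langle\gamma_0,p\rangle=-1$. Each step of the path raises $\langle\gamma_b,p\rangle$ by at most $1/N$, so $0\le\langle\gamma_{b(p)},p\rangle\le1/N$. Subtracting this mean from the slope in (5) costs at most $2/N$:
$$\ell(\tau_{b(p)},y)-\ell(t,y)\le\bar u'_\ell(p,y)-t\,\bar u_\ell(p,y)+8/N.$$

Put $p=p_i(x)$ and $t=f(x)$, where $\|f\|_{\mathcal H_k}\le1$, and average over $i$ and $(x,y)\sim P$. We may take $\phi_\kappa=(1,\phi_k)/\sqrt2$. The functions $1$ and $f$ are then inner products of $\phi_\kappa$ with vectors of norm at most $\sqrt2$. So the two residual terms contribute at most $\sqrt2\|\mu_{u'_\ell}\|$ and $\sqrt2\|\mu_{u_\ell}\|$. By Jensen's inequality, the loss of $h_\ell(x)$ is at most the average loss of the $\tau_{b(p_i(x))}$. ∎

**Proof of Theorem 3.** Since the path is increasing, $b(p)\ge b$ holds exactly when $\langle\gamma_{b-1},p\rangle<0$. For any vectors $d_0,\dots,d_{2Nq}\in\mathbb R^{\mathcal Y}$, telescoping gives
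$$d_{b(p)}(y)=d_0(y)+\sum_{b\ge1}\sum_{y'}\big(d_b(y')-d_{b-1}(y')\big)\,w_{\gamma_{b-1},y'}(p,y).$$
Apply this to $d_b=\gamma_b$ and to $d_b=\tau_b\gamma_b$. In both cases $d_0$ is constant in $y$, so its residual is zero. In the first case, $\sum_b\|d_b-d_{b-1}\|_1=2q$. In the second, $\tau_b$ is nondecreasing in $[-1,1]$, so
$$\sum_b\|d_b-d_{b-1}\|_1\le\sum_b\|\gamma_b-\gamma_{b-1}\|_1+q\sum_b(\tau_b-\tau_{b-1})\le4q.$$
By linearity, $\|\mu_{u_\ell}\|+\|\mu_{u'_\ell}\|\le6qA_1$, where $A_1$ is the largest embedding norm among the tests (1). Lemma 2 now gives, for every outcome of the release,
$$\sup_{\ell\ \mathrm{convex}}\mathcal E_\ell(h_\ell)\le9qA_1+8/N.$$
There are $q(2N+1)^q$ tests, so we may take $\Lambda=1+\log(q(2N+1)^q)\le Cq\log n$. Theorems 1 and 2 give the privacy and risk bounds.

The list has at most $2T\le n\epsilon$ entries. Each step needs $O(n)$ kernel values to update the norms, and $O(n)$ feature values to form $\theta_i$ and $p_i(x_i)$. For fixed $q$ there are polynomially many tests.

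For $q=2$ there are $O(n)$ tests, and each condition $\langle\gamma,p\rangle<0$ describes an interval of forecasts. After sorting the earlier forecasts $p_l(x_l)$, prefix sums give all the inner products $\langle G_{w,i},\phi_\kappa(x_i)\rangle$ in $O(n\log n)$ operations. The remaining work is $O(nm)$ per step. ∎

**Proof of Theorem 4.** Run Algorithm 1 with $\kappa=(1+k)/2$, the $2M$ tests $u_\ell,u'_\ell$, and $\Lambda=1+\log(2M)+\sqrt{\log q}$. By Lemma 2 and Theorem 2, the error is at most $52\sqrt2\,\alpha+8/N\le C\alpha$. ∎

**Proof of Corollary 1.** Round the labels to a grid of $n+1$ points, which changes every excess risk by $O(1/n)$. Apply Theorem 4 to a $\beta$-net of the family in the uniform norm, and serve each loss with its nearest net point. This adds at most $2\beta$.

In part 1, the choice $\beta=1/n$ gives a net of polynomial size. In part 2, normalize $l_0(0)=0$. The bounded convex 1-Lipschitz functions on a fixed interval have $\beta$-nets of size $\exp(O(\beta^{-1/2}))$ (Bronshtein, 1976). The error is thus $\widetilde O(\beta+\beta^{-1/4}(n\epsilon)^{-1/2})$. Take $\beta=(n\epsilon)^{-2/5}$. ∎

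### 5.4 Proof of Theorem 5

Take $\mathcal Y=\{0,1\}$, and identify a forecast with the probability $p$ of label 1. Subtracting a function of $y$ does not change excess risk, so assume $\ell(0,y)=0$. Put
$$d(t)=\ell(t,1)-\ell(t,0),\qquad\ell_p(t)=\ell(t,0)+p\,d(t).$$
Then $d$ is 2-Lipschitz, $d(0)=0$, and $\ell(t,y)=\ell_p(t)+(y-p)d(t)$.

For each multiple of $1/N$, fix a minimizer of the corresponding $\ell_p$. Let $a(p)$ be the minimizer attached to $\lfloor Np\rfloor/N$. The predictor $h_\ell$ outputs $a(p_i(x))$ for a uniformly random $i$. Since $|d|\le2$,
$$\ell(a(p),y)-\ell(f(x),y)\le\frac4N+(y-p)\,d(a(p))-(y-p)\,d(f(x)). \tag{6}$$

Adding the optimality inequalities at two grid values shows that $d(a(p))$ is nonincreasing in $p$. It is therefore a combination of the functions $\mathbf 1\{p\ge b/N\}$, $0\le b\le N$, with absolute coefficients summing to at most 6. We now construct tests for the last term in (6).

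**Public approximating classes.** Fix $s\in[n^{-1/2},1]$ and $D=\lceil Cs^{-2}\log n\rceil$. Let $\Pi g=D^{-1/2}(\langle Z^{(l)},g\rangle)_{l\le D}$, where the $Z^{(l)}$ are independent standard normal sequences in an orthonormal basis of $\mathcal H_k$. Fix $f$ in the unit ball and a point $x$. By chi-squared concentration and polarization, with probability at least $1-1/(2n)$,
$$\|\Pi f\|\le2,\qquad\|\Pi\phi_k(x)\|\le2,\qquad|\langle\Pi f,\Pi\phi_k(x)\rangle-f(x)|\le s/8.$$
By Markov's inequality, with probability at least $1/2$ over $\Pi$, these bounds hold outside a set of inputs of $P$-measure at most $1/n$.

Draw $n$ independent copies of $\Pi$. Let $\mathcal C_s$ consist of all functions
$$x\mapsto\tilde d\big(\operatorname{clip}\langle u,\Pi\phi_k(x)\rangle\big).$$
Here clipping is to $[-1,1]$, the map $\Pi$ ranges over the copies, and $u$ ranges over an $s/16$-net of the radius-2 ball of $\mathbb R^D$. The function $\tilde d$ ranges over a uniform $s/2$-net of the 2-Lipschitz functions on $[-1,1]$ that vanish at 0. Thus
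$$\log|\mathcal C_s|\le\log n+D\log(C/s)+C/s\le Cs^{-2}\log^2n.$$
For fixed $f$, at least one copy succeeds with probability at least $1-2^{-n}$. In that case, for every $d$, some $F\in\mathcal C_s$ satisfies
$$P\{|F(x)-d(f(x))|>s\}\le1/n, \tag{7}$$
because the errors add up to at most $2(s/8+s/8)+s/2=s$.

**The release.** Run Algorithm 1 with the constant kernel $\kappa=1$, $\Lambda=C\log^2n$ and $s_j=2^{1-j}$. Let $J$ be the largest index with $Ts_J^2\ge3\log n$. If there is none, the claimed bound is trivial, since excess risk is at most 2. Otherwise $J\le C\log n$ and
$$n^{-1/2}\le s_J\le2\sqrt{3\log n/T}.$$
Write $\mathcal C^j=\mathcal C_{s_j}$ and $\mathcal C^0=\{0\}$. Let $\mathcal W_j$ contain the tests
$$y\,\operatorname{clip}\frac{F(x)-F'(x)}{3s_j},\qquad F\in\mathcal C^j,\ F'\in\mathcal C^{j-1},$$
and add the tests $y\,\mathbf 1\{p\ge b/N\}$ to $\mathcal W_1$. These sets are independent of the data and satisfy the condition on $\Lambda$. Theorem 1 gives privacy, and Theorem 2 gives
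$$\mathbb E\sum_js_jA_j\le J(24\alpha+2/n).$$

**Accuracy.** The normalized losses have a uniform $n^{-1/2}$-net of size $e^{O(\sqrt n)}$. For each net point, choose a function $f$ in the unit ball whose risk is within $n^{-1/2}$ of the infimum. For every loss, one of these functions is within $3n^{-1/2}$ of optimal. They depend on $P$ but not on the projections. Hence (7) holds for all of them at all scales, except with probability $Je^{O(\sqrt n)}2^{-n}=O(1/n)$.

On this event, fix a loss and its function $f$. Choose $F_j\in\mathcal C^j$ as in (7), and let $F_0=0$. Outside a set of measure $J/n$, we have $|F_j-F_{j-1}|\le3s_j$ for all $j$. There the sum
$$\sum_j3s_j\operatorname{clip}\frac{F_j-F_{j-1}}{3s_j}$$
equals $F_J$ and is within $s_J$ of $d\circ f$. Everywhere, it is within 8 of $d\circ f$. Averaging (6) over $i$ and $(x,y)\sim P$ therefore gives
$$\mathcal E_\ell(h_\ell)\le6A_1+3\sum_js_jA_j+s_J+\frac{8J}n+\frac7{\sqrt n}.$$
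The right side does not depend on $\ell$. Including the exceptional event, $\mathbb E\sup_\ell\mathcal E_\ell(h_\ell)\le C\alpha\log n$. Substituting $\Lambda=C\log^2n$ into $\alpha$ completes the proof. ∎

### 5.5 Proof of Proposition 2

Let $D=\lceil2n\epsilon\rceil$ and $\ell(t,y)=\max\{0,D^{-1/2}-yt\}$. Draw independent uniform signs $\sigma_1,\dots,\sigma_D$. Let $x$ be uniform on $\{1,\dots,D\}$, and let $y=\sigma_x$. The function $\sigma/\sqrt D$ has norm 1 and risk zero.

Fix $j$. By Markov's inequality, with probability at least $1/2$, at most $1/\epsilon$ records have input $j$. Condition on such inputs and on all signs other than $\sigma_j$. Let $a_\pm$ be the probability that $h(j)>0$ when $\sigma_j=\pm1$. Changing the affected records one at a time gives
$$a_+\le e\,a_-+e\delta/\epsilon\le e\,a_-+1/2.$$
Hence $(1-a_+)+a_-\ge1/(2e)$, and $\sigma_jh(j)\le0$ with conditional probability at least $1/(4e)$. On that event the loss is at least $D^{-1/2}$.

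Averaging over $j$ and $\sigma$, the expected excess risk is at least $1/(8e\sqrt D)$. Some choice of $\sigma$ attains this bound, and $D\le3n\epsilon$. ∎
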